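# ON OPTIMALITY AND CONVERGENCE IN ELASTIC COMPLIANCE MINIMIZATION WITH FREE TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of compliance plus volume in linear elasticity, without perimeter penalization, in any dimension $n\ge2$ and for any constant Hooke tensor. Given a design whose free boundary is smooth and lies in the interior of the design region, we ask whether the objective grows quadratically among all measurable sets that are close to it in measure. Four conditions are proved to be sufficient: stationarity, coercivity of the shape Hessian, a Hashin–Shtrikman inequality in the solid, and a Michell-type extension property in the void. They are also necessary if the boundary stress has rank $n-1$, which is no restriction in the plane. The proof rests on the Fefferman–Phong inequality. In a fixed neighborhood of such a design, Ritz methods with statically admissible stresses are quasi-optimal for trial shapes of arbitrary regularity and topology. An example shows that a coercive Hessian and a positive topological derivative for circular holes do not imply local optimality.

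**Key words.** shape optimization, topology optimization, linear elasticity, sufficient optimality conditions, convergence of approximate solutions

**AMS subject classifications.** 49Q10, 49K20, 74P05, 74P15, 35S05

## 1. Introduction

Finding the stiffest elastic structure for a given price of material is the basic problem of structural optimization. Algorithms for it move boundaries, create holes, and insert bars. A computed shape should therefore be compared with competitors of every topology. This is delicate, since minimizing sequences often develop microstructure [2, 3, 20].

Eppler, Harbrecht, and Schneider [11] proved that Ritz–Galerkin approximations of an optimal shape are quasi-optimal if the shape Hessian is coercive. Because of the two norm discrepancy, their analysis takes place in a neighborhood of smooth boundary perturbations, as do the stability results of [9, 10]. For variable topology, the topological derivative [13, 22] provides necessary conditions [23]. Sufficient conditions are singled out in the introduction of [11] as an open challenge.

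The present paper solves this problem for the compliance, for designs with a smooth free boundary in the interior of the design region. Theorem 3.1 gives four conditions which imply quadratic growth among all measurable sets in an $L^1$-neighborhood. Two are the usual first and second order conditions. The third excludes a gain by laminates in the solid. The fourth is nonlocal and excludes a gain by light trusses spanning the void. If the boundary stress has rank $n-1$, the four conditions are equivalent to quadratic growth. This covers all planar problems in our setting. In three dimensions it requires that both principal surface stresses be nonzero.

We know of three earlier approaches to nonsmooth competitors. First, special geometries are globally optimal because they attain an energy bound; see, e.g., [14]. Second, regularity theory can reduce rough competitors to smooth ones. This works in the presence of a surface energy [1, 8] and for Dirichlet free boundaries [6], but no such theory is available for the unpenalized compliance. Third, the sufficiency theorems of Grabovsky and Mengesha [15] and of Campos Cordero and Koumatos [7] treat $C^1$ extremals under uniform strong quasiconvexity. In our problem the stress jumps at the free boundary, and the quasiconvexity inequality degenerates there; compare the necessary conditions at phase boundaries in [16].

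This degeneracy is the main difficulty. Let $m$ be the characteristic function of a boundary layer of thickness $\varepsilon$. Adding the layer changes the objective by $O(\varepsilon^2)$, while

$$\|m\|_{L^2}^2\sim\varepsilon,\qquad \|m\|_{H^{-1/2}}^2\sim\varepsilon^2|\log\varepsilon|,\qquad \|m\|_{H^{-1}}^2\sim\varepsilon^2 .$$

Hence neither freezing coefficients nor the sharp Gårding inequality for systems is accurate enough. We use the Hashin–Shtrikman principle [17] with a polarization that varies in space. It leads to a *scalar* pseudodifferential operator, for which the Fefferman–Phong inequality [12] leaves an error in $H^{-1}$. That error is then controlled by the shape Hessian.

The norms in our conditions go back to Michell [21] and to [3, 20]. They also govern the limit of vanishing mass [4, 5]. Weighted symmetric differences like ours are used in [6], and a calibration argument for quantitative stability of the perimeter is given in [18].

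Section 2 introduces the problem, its shape calculus, and the laminates we need. Section 3 contains the main theorem and its proof. In section 4 we deduce convergence of Ritz methods, and section 5 presents two examples.

## 2. Setting and background

### 2.1. The compliance problem

Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $\Sigma$ be a nonempty union of components of $\partial D$. The body is clamped on a relatively open set $\Sigma_0\subset\Sigma$ and loaded by $g\in L^2(\Sigma)^n$, which is balanced if $\Sigma_0=\emptyset$. Put $V=\{v\in H^1(D)^n: v=0\text{ on }\Sigma_0\}$. The *design region* is an open set $G\subset D$ with $\overline G\cap\Sigma=\emptyset$.

The Hooke tensor $A$ is a constant, symmetric, positive definite map on the space $\mathbb S$ of symmetric matrices. We write $e(v)$ for the symmetric gradient, $a\odot b=\frac12(a\otimes b+b\otimes a)$, and, for stresses,

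$$\langle\tau,\tau'\rangle=A^{-1}\tau:\tau',\qquad |\tau|^2=\langle\tau,\tau\rangle .$$

The associated $L^2$-norm is $\|\cdot\|$.

A pair $(\Omega,\tau)$ is *admissible* if $\Omega$ is measurable, $D\setminus G\subset\Omega\subset D$, the stress $\tau\in L^2(D;\mathbb S)$ vanishes outside $\Omega$, and

$$\int_D\tau:e(v)=\int_\Sigma g\cdot v\qquad\text{for all }v\in V.$$

A field in $L^2(D;\mathbb S)$ which satisfies this equation with $g=0$ is called *self-equilibrated*. The objective is

$$J(\Omega,\tau)=\int_\Omega(|\tau|^2+1),\qquad J(\Omega)=\inf_\tau J(\Omega,\tau).$$

For Lipschitz domains this is the usual compliance plus the volume. Any positive price of the volume can be reduced to one by scaling the load.

Throughout, $\Omega^\star$ is a *regular design*. This means a connected open set with $D\setminus G\subset\Omega^\star\subset D$ and $\partial\Omega^\star=\Sigma\cup\Gamma$, where $\Gamma\subset G$ is a nonempty compact $C^\infty$ hypersurface without boundary and $\Omega^\star$ lies on one side of $\Gamma$. The *void* is $H=D\setminus\overline{\Omega^\star}$.

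Fix a smooth function $d$ which is the signed distance near $\Gamma$, negative on $\overline{\Omega^\star}\setminus\Gamma$, and positive on $\overline H\setminus\Gamma$. Near $\Gamma$, let $\nu=\nabla d$, let $\pi$ be the projection onto $\Gamma$, and identify $x=y+t\nu(y)$ with $(y,t)$.

The displacement $u$ of $\Omega^\star$ is smooth up to $\Gamma$. We extend it smoothly to $\overline H$ and set

$$\sigma=Ae(u)\ \text{ in }D,\qquad \sigma_0=\sigma\circ\pi\ \text{ near }\Gamma .$$

Thus $\operatorname{div}\sigma=0$ in $\Omega^\star\cup\Gamma$, and $\sigma_0\nu=0$.

**DEFINITION 2.1.** *The design $\Omega^\star$ is a* stable minimizer *if there are $\kappa,\delta_0>0$ such that*

$$J(\Omega,\tau)-J(\Omega^\star)\ge\kappa\int_{\Omega\triangle\Omega^\star}|d| \tag{2.1}$$

*for all admissible pairs with $|\Omega\triangle\Omega^\star|<\delta_0$. It is a* local minimizer *if this holds with $\kappa=0$.*

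The growth in (2.1) is quadratic. Indeed, the inequality

$$|E|^2\le2\int_E t\,dt,\qquad E\subset(0,\infty), \tag{2.2}$$

applied along normals gives $|\Omega\triangle\Omega^\star|^2\le C\int_{\Omega\triangle\Omega^\star}|d|$.

For an admissible pair we put $m=\chi_\Omega-\chi_{\Omega^\star}$ and $\eta=\tau-\chi_{\Omega^\star}\sigma$. Since $\eta$ is self-equilibrated, $\int_D\langle\eta,\sigma\rangle=0$. Expanding the square yields

$$J(\Omega,\tau)-J(\Omega^\star)=\int_\Omega|\tau-\sigma|^2+\int_G m\,(1-|\sigma|^2). \tag{2.3}$$

### 2.2. Shape calculus

Since $\sigma\nu=0$ on $\Gamma$, the formula

$$(Tr,v)=-\int_\Gamma r\,\sigma:e(v)$$

defines a first order differential operator on $\Gamma$, namely $Tr=\operatorname{div}_\Gamma(r\sigma)$. Let

$$X=\{r\in L^2(\Gamma):Tr\in H^{-1/2}(\Gamma)^n\},\qquad \|r\|_X=\|r\|_{L^2}+\|\sigma\nabla_\Gamma r\|_{H^{-1/2}} .$$

We have $H^{1/2}(\Gamma)\subset X$, with equality if $\sigma$ has rank $n-1$ on $\Gamma$. Smooth functions are dense in $X$, because the commutator of $T$ with a mollifier tends to zero strongly on $L^2$ by Friedrichs' lemma.

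For $r\in X$ let $\theta[r]=Ae(u')$, where $u'\in V|_{\Omega^\star}$ solves

$$\int_{\Omega^\star}\theta[r]:e(v)=(Tr,v)\qquad\text{for all }v\in V. \tag{2.4}$$

Korn's inequality and the trace theorem give $\|\theta[r]\|\sim\|Tr\|_{H^{-1/2}}$.

Let $\Omega_r$ be the design with free boundary $\{(y,r(y)):y\in\Gamma\}$. For smooth $r$, the field $u'$ is the local shape derivative of the state [24]. Thus the first term in (2.3) for $\Omega_{sr}$ is $s^2\|\theta[r]\|^2+o(s^2)$. It follows that $\nabla J(\Omega^\star)[r]=\int_\Gamma r(1-|\sigma|^2)$ and, at a stationary design,

$$\tfrac12\nabla^2J(\Omega^\star)[r,r]=\|\theta[r]\|^2-\int_\Gamma\langle\sigma,\partial_\nu\sigma\rangle\,r^2 . \tag{2.5}$$

This form extends continuously to $X$.

### 2.3. Laminates and the Michell norms

A thin layer can carry only stresses from the cone $\Lambda=\{\zeta\in\mathbb S:\det\zeta=0\}$. Define

$$M(\tau)=\inf\Big\{\sum_i|\zeta_i|:\ \tau=\sum_i\zeta_i,\ \zeta_i\in\Lambda\Big\},\qquad M^\circ(e)=\max_{\zeta\in\Lambda,\ |\zeta|=1}\zeta:e .$$

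These are dual norms. They satisfy $M(\tau)\ge|\tau|$, $M^\circ(e)\le|Ae|$, and

$$\min_{\zeta\in\Lambda}\big(|\zeta|^2-2\zeta:e\big)=-M^\circ(e)^2 . \tag{2.6}$$

For a planar isotropic material with unit Young modulus, $M(\tau)=|\tau_1|+|\tau_2|$ and $M^\circ(e)=\max_i|e_i|$ in terms of eigenvalues.

The next lemma is the upper bound from the relaxation theory of [2, 3, 20]. We include a proof for our setting.

**LEMMA 2.2.** *Let $\ell\in C(\overline G)$ be positive, and put*

$$F(x,\tau)=|\tau|^2+\ell(x)-\big(\sqrt{\ell(x)}-M(\tau)\big)_+^2 .$$

*Let $(\Omega,\tau)$ be admissible, $O\subset\Omega\cap G$ open, and $\varepsilon>0$. Then there is an admissible pair $(\Omega',\tau')$ which agrees with $(\Omega,\tau)$ outside $O$ and satisfies*

$$\int_{O\cap\Omega'}(|\tau'|^2+\ell)\le\int_O F(x,\tau)+\varepsilon .$$

*Proof.* First let $\tau$ and $\ell$ be constant. Let $W(\tau)$ be the infimum of the mean of $|\tau+\eta|^2+\ell\chi_{\{\tau+\eta\ne0\}}$ over a ball, taken over all divergence-free $\eta\in L^2(\mathbb R^n;\mathbb S)$ that vanish outside the ball.

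The function $W$ is convex in the directions of $\Lambda$. To see this, write $\zeta\in\Lambda$ as $\sum\lambda_ie_i\otimes e_i$ with all $e_i$ orthogonal to a unit vector $\xi$, and put $S_i=e_i\otimes\xi-\xi\otimes e_i$. The field $\sum\lambda_iS_i\nabla^2\psi\,S_i^T$ is divergence-free for every $\psi$. For $\psi=j^{-2}\Psi(jx\cdot\xi)$ it equals $\Psi''(jx\cdot\xi)\zeta$. Take $\Psi$ periodic with $\Psi''\in\{1-s,-s\}$, cut $\psi$ off, and let $j$ be large. This gives uniformly bounded fields equal to $(1-s)\zeta$ and $-s\zeta$ on open sets whose volume fractions are arbitrarily close to $s$ and $1-s$. Filling these sets with balls that carry nearly optimal fields proves the convexity.

The gain $\Delta(\tau)=|\tau|^2+\ell-W(\tau)$ is nonnegative, and $\Delta(0)=\ell$. Writing $\tau+\zeta=(1-s)\tau+s(\tau+\zeta/s)$, we obtain

$$\Delta(\tau+\zeta)\ge(1-s)\big(\Delta(\tau)-|\zeta|^2/s\big),\qquad 0<s<1.$$

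Optimizing $s$ gives $\sqrt{\Delta(\tau+\zeta)}\ge\sqrt{\Delta(\tau)}-|\zeta|$. Hence $\sqrt{\Delta(\tau)}\ge\sqrt\ell-M(\tau)$, that is, $W\le F$.

In general, let $x_0\in O$ be an $L^2$-Lebesgue point of $\tau$. Let $B'\subset B$ be small balls around $x_0$ with ratio of radii $1-\varepsilon$. The traction of $\tau(x_0)-\tau$ on $\partial B'$ is balanced. Solving a traction problem in $B\setminus B'$ extends this field from $B'$ to a divergence-free field supported in $\overline B$, of norm at most $C_\varepsilon\|\tau-\tau(x_0)\|_{L^2(B)}$. After adding it, the stress is constant in $B'$, and the first part applies there. For all sufficiently small $B$, the resulting cost in $B$ is at most $\int_BF(x,\tau)+C\varepsilon\int_B(1+|\tau|^2)$. Vitali's covering theorem finishes the proof. ∎

## 3. Optimality conditions

### 3.1. Assumptions and main theorem

We consider the following conditions, in which $c$ denotes some positive constant.

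**(A1)** $|\sigma|=1$ on $\Gamma$.

**(A2)** $\nabla^2J(\Omega^\star)[r,r]\ge c\|r\|_{L^2(\Gamma)}^2$ for all $r\in C^\infty(\Gamma)$.

**(A3)** $M(\sigma)>1$ in $\Omega^\star\cap\overline G$.

**(A4)** There is $U\in C^\infty(\overline H)^n$ with $U=u$ on $\Gamma$ and $M^\circ(e(U))^2\le1-c\,d$ in $H$.

Condition (A3) is pointwise, and (A4) is a convex feasibility problem.

**THEOREM 3.1.** *Let $\Omega^\star$ be a regular design.*

(a) *If* (A1)–(A4) *hold, then $\Omega^\star$ is a stable minimizer.*

(b) *If $\Omega^\star$ is a stable minimizer, then* (A1)–(A3) *hold, and* (A4) *holds almost everywhere with some $U\in H^1(H)^n$.*

(c) *If $n=2$, or more generally if $\sigma$ has rank $n-1$ on $\Gamma$, then $\Omega^\star$ is a stable minimizer if and only if* (A1)–(A4) *hold.*

We first note that (A4) improves itself. By (A1), $\big|1-|\sigma|^2\big|\le C|d|$ in $G$. Replace $U$ by $(1-s)U+su$ with small $s>0$. Then (2.6) gives, for some $\kappa\in(0,1)$,

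$$|\zeta|^2-2\zeta:e(U)+1\ge\kappa\big(|\zeta-\sigma|^2+d\big)\qquad\text{in }H,\text{ for all }\zeta\in\Lambda. \tag{3.1}$$

Conversely, (3.1) implies the inequality in (A4). Both implications also hold almost everywhere for $U\in H^1$.

### 3.2. A Gårding inequality

Let $p$ be an $\mathbb S$-valued field and $b$ a function, both smooth near $\overline G$. Define

$$Q(m,\eta)=\int_D|\eta|^2+\int_G\big(b\,m^2-2m\,p:\eta\big).$$

**LEMMA 3.2.** *If $M^\circ(p)^2\le b$ near $\overline G$, then*

$$Q(m,\eta)\ge-C\|m\|_{H^{-1}(\mathbb R^n)}^2$$

*for all $m\in L^2(G)$, extended by zero, and all self-equilibrated $\eta$.*

*Proof.* We use the Fefferman–Phong inequality [12], [19, section 18.6]: if $t\in S^0_{1,0}(\mathbb R^n\times\mathbb R^n)$ is scalar and nonnegative, then

$$\operatorname{Re}(\operatorname{Op}(t)m,m)\ge-C\|m\|_{H^{-1}}^2 . \tag{3.2}$$

This is the usual statement for order two, conjugated with the multiplier $(1+|\xi|^2)^{1/2}$.

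Multiplying $p$ by a cutoff equal to one on $\overline G$, and $b$ by its square, we may assume that both have compact support in $\mathbb R^n\setminus\Sigma$. Put $q=Ap$ and $f=mq$.

Let $P(\xi)$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\{\zeta:\zeta\xi=0\}\subset\Lambda$. Then $|P(\xi)q|\le M^\circ(p)$. The orthogonal complement of this subspace is $\{A(a\odot\xi):a\in\mathbb R^n\}$. Hence $(I-P(\xi))\zeta=A(L(\xi)\zeta\odot\xi)$, where $L$ is real, odd, homogeneous of degree $-1$, and smooth for $\xi\ne0$.

Choose a smooth radial function $0\le\alpha\le1$ that vanishes near zero and equals one for $|\xi|\ge1$. The real field $v=\operatorname{Op}(-i\alpha L)f\in H^1(\mathbb R^n)^n$ satisfies

$$f-Ae(v)=\operatorname{Op}(B)f,\qquad B=I-\alpha(I-P).$$

Let $\psi\in C_c^\infty(\mathbb R^n\setminus\Sigma)$ equal one on a neighborhood $O$ of $\operatorname{supp}p$. Since $\eta$ is orthogonal to $Ae(\psi v)$, completing the square gives

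$$Q(m,\eta)\ge\int bm^2-\|f-Ae(\psi v)\|^2\ge\int bm^2-\|\operatorname{Op}(B)f\|^2-C\|m\|_{H^{-1}}^2 .$$

For the last step, note that $f-Ae(\psi v)=\operatorname{Op}(B)f$ in $O$. Outside $O$ this field equals $-Ae(\psi v)$, whose norm there is at most $C\|m\|_{H^{-1}}$ by pseudolocality.

The first two terms on the right form the quadratic form of the scalar operator

$$m\mapsto bm-\langle q,\operatorname{Op}(B^2)(mq)\rangle .$$

Since $B^2-\alpha P$ has compact support, its symbol is $t_0+it_1$ modulo $S^{-2}$, where

$$t_0=b-\alpha|Pq|^2\ge0,\qquad t_1=\sum_j\langle q,\partial_{\xi_j}(B^2)\,\partial_{x_j}q\rangle\in S^{-1}.$$

The symbol $t_1$ is real, so the self-adjoint part of $\operatorname{Op}(it_1)$ has order $-2$. Applying (3.2) to $t_0$ proves the assertion. ∎

### 3.3. Sufficient conditions

We now choose the polarization $p$. It has to be smooth across $\Gamma$.

**LEMMA 3.3.** *Assume* (A1), (A3), *and* (A4), *and let $U$ be smooth and satisfy* (3.1) *and $U=u$ on $\Gamma$. There are $p,b$ as in Lemma 3.2 such that $p=e(U)$ in $H$ and the function*

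$$\omega=1-b\ \text{ in }H,\qquad \omega=2p:\sigma-1-b\ \text{ in }\Omega^\star\cap G$$

*satisfies $\omega\ge c|d|$. Near $\Gamma$ we have, with a smooth vector field $a$ and a constant $K$,*

$$p=e(u+d\,a),\qquad b=2p:\sigma_0-1+Kd^2,\qquad \omega=2(\gamma\circ\pi)|d|+O(d^2), \tag{3.3}$$

*and on $\Gamma$,*

$$\sigma a=0,\qquad \gamma=-\langle\sigma,\partial_\nu\sigma\rangle-\sigma:e(a)>0 . \tag{3.4}$$

*Proof.* Extend $U$ smoothly beyond $\overline H$. Near $\Gamma$, write $U=u+d\,a$ and define $p,b$ by (3.3). Then

$$p=e(u)+a\odot\nu+d\,e(a).$$

On $\Gamma$ it follows that $p:\sigma=1$ and $\partial_\nu p:\sigma=-\gamma$, with $\gamma$ as in (3.4). Choosing $\zeta=\sigma_0$ in (3.1) gives $2-2p:\sigma_0\ge\kappa d$ in $H$ near $\Gamma$. Thus $\gamma\ge\kappa/2$, and $\omega$ has the stated expansion in $H$.

At a point of $\Gamma$, the left side of (3.1) attains its minimum over $\Lambda$ at $\zeta=\sigma$. Differentiating along the curve $(I+sS)\sigma(I+sS)^T\in\Lambda$ gives $a\cdot\sigma S^T\nu=0$ for every matrix $S$. Hence $\sigma a=0$ on $\Gamma$. Consequently, on $\Gamma$,

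$$\sigma:e(a)=\operatorname{div}(\sigma a)=\nu\cdot\partial_\nu(\sigma a)=a\cdot(\partial_\nu\sigma)\nu,$$

and so $p:\partial_\nu\sigma=-\gamma$. In $\Omega^\star$ we have $\omega=2p:(\sigma-\sigma_0)-Kd^2$, which gives the expansion on this side as well.

For $x$ near $\Gamma$ and $\zeta\in\Lambda$, inequality (3.1) at $y=\pi(x)$ yields

$$|\zeta|^2-2p(x):\zeta+b(x)\ge\kappa|\zeta-\sigma_0|^2-2\big(p(x)-p(y)\big):(\zeta-\sigma_0)+Kd^2 .$$

The right side is nonnegative for large $K$. By (2.6), all requirements hold in a neighborhood of $\Gamma$.

Near a point of $\overline H\setminus\Gamma$, take $p=e(U)$ and a constant $b<1$ close to one. Near $x_0\in\Omega^\star\cap\overline G$, take $b=1$ and a constant $p$ with $M^\circ(p)=1$ and $p:\sigma(x_0)=M(\sigma(x_0))>1$. All requirements are convex in $(p,b)$, so a partition of unity completes the construction. ∎

With this choice, every admissible pair satisfies

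$$J(\Omega,\tau)-J(\Omega^\star)=Q(m,\eta)+\int_G|m|\,\omega . \tag{3.5}$$

To check this, test $\eta$ with the field equal to $u$ in $\Omega^\star$ and to $U$ in $H$. The left side of (3.5) becomes $\|\eta\|^2-2\int_Hp:\eta+\int m$. Now use $m\eta=\eta$ in $H$ and $m\eta=|m|\sigma$ in $\Omega^\star$.

*Proof of Theorem* 3.1(a). Suppose that there are admissible pairs $(\Omega_k,\tau_k)$ with $|\Omega_k\triangle\Omega^\star|\to0$ and

$$J(\Omega_k,\tau_k)-J(\Omega^\star)<\varepsilon_k^2/k,\qquad \varepsilon_k^2=\int_G|m_k||d| . \tag{3.6}$$

Then $0<\varepsilon_k\to0$. Put

$$\mu_k=m_k/\varepsilon_k,\qquad \beta_k=\chi_{\Omega_k}(\tau_k-\sigma)/\varepsilon_k,\qquad z_k=(m_k,\eta_k)/\varepsilon_k=(\mu_k,\ \mu_k\sigma+\beta_k).$$

We proceed in four steps and pass to subsequences without relabeling.

(i) *Compactness.* Let $r_k(y)=\int_{|t|<\sqrt{\varepsilon_k}}\mu_k(y,t)\,dt$. Since $t\,m_k(y,t)\ge0$, inequality (2.2) gives

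$$r_k(y)^2\le2\varepsilon_k^{-2}\int_{|t|<\sqrt{\varepsilon_k}}|m_k||t|\,dt .$$

Thus $r_k\rightharpoonup r$ in $L^2(\Gamma)$. By Lemma 3.3 and weak lower semicontinuity,

$$\liminf_k\varepsilon_k^{-2}\int_G|m_k|\,\omega\ge\max\Big\{c,\ \int_\Gamma\gamma r^2\Big\}. \tag{3.7}$$

Again by (2.2), the integral of $|\mu_k(y,\cdot)|$ across a fixed collar of $\Gamma$ is bounded in $L^2(\Gamma)$. Outside any fixed collar, $\mu_k$ is bounded in $L^2$. Its $L^1$-norm on $\{|d|\ge\sqrt{\varepsilon_k}\}$ is at most $\sqrt{\varepsilon_k}$. Therefore

$$\int_G\mu_kf\to\int_\Gamma rf\qquad\text{for all }f\in L^2(G)\text{ that are continuous near }\Gamma. \tag{3.8}$$

In a collar we have $\|\sup_t|f(\cdot,t)|\|_{L^2(\Gamma)}\le C\|f\|_{H^{3/4}}$. Hence $\mu_k$ is bounded in $H^{-3/4}(\mathbb R^n)$, and Rellich's theorem gives $\mu_k\to r\delta_\Gamma$ strongly in $H^{-1}(\mathbb R^n)$. Here $\delta_\Gamma$ is the surface measure.

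By (2.3), (A1), and (3.6), the sequence $\beta_k$ is bounded in $L^2$. Its weak limit $\beta$ vanishes in $H$, since $|\Omega_k\cap H|\to0$. As $\mu_k\sigma+\beta_k$ is self-equilibrated, (3.8) yields

$$\int_{\Omega^\star}\beta:e(v)=(Tr,v) \tag{3.9}$$

for all $v\in V$ that are smooth near $\Gamma$. In particular, $r\in X$.

(ii) *Comparison fields.* Fix $\varphi\in C^\infty(\Gamma)$, extended constantly along normals. Put $\theta=\theta[\varphi]$, which is smooth up to $\Gamma$, and extend it by zero. Choose a smooth nonincreasing $\vartheta$ equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. For small $h>0$ set

$$\vartheta_h=\vartheta(d/h),\qquad \rho_h=-h^{-1}\vartheta'(d/h),\qquad m^h=\varphi\rho_h .$$

Using $\sigma_0\nu=0$ and (2.4), we find for $v\in V$ that

$$\int_D(m^h\sigma_0+\vartheta_h\theta):e(v)=-\int_Df_h\cdot v,\qquad f_h=\rho_h\big(\operatorname{div}(\varphi\sigma_0)-\theta\nu\big).$$

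On $\Gamma$, both $\operatorname{div}(\varphi\sigma_0)$ and $\theta\nu$ equal $T\varphi$. Thus $f_h$ is uniformly bounded and tends to zero in every $L^s$, $s<\infty$.

The preceding identity shows that $f_h$ annihilates the rigid motions in $V$. Hence there is $w_h\in V$ with $\int_DAe(w_h):e(v)=\int_Df_h\cdot v$ for all $v\in V$. We have $e(w_h)\to0$ in $L^2(D)$ and, by interior $W^{2,s}$-estimates, uniformly near $\Gamma$. Define

$$\beta^h=\vartheta_h\theta+Ae(w_h),\qquad z^h=(m^h,\ m^h\sigma_0+\beta^h).$$

The second component of $z^h$ is self-equilibrated. Moreover, $\beta^h\to\theta$ in $L^2$ and $m^h\to\varphi\delta_\Gamma$ in $H^{-1}$.

(iii) *Two limits.* Let $Q[\cdot,\cdot]$ be the symmetric bilinear form of $Q$, and put

$$\mathcal B(r,\varphi)=\int_{\Omega^\star}\langle\theta[r],\theta[\varphi]\rangle+\int_\Gamma r\varphi\,\sigma:e(a).$$

We claim that

$$\lim_{h\to0}Q(z^h)=\mathcal B(\varphi,\varphi),\qquad \lim_{h\to0}\lim_{k\to\infty}Q[z_k,z^h]=\mathcal B(r,\varphi). \tag{3.10}$$

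By (3.3) and (3.4),

$$p_0:=A^{-1}\sigma_0-p=-a\odot\nu+O(|d|),\qquad (Tr,\varphi a)=-\int_\Gamma r\varphi\,\sigma:e(a), \tag{3.11}$$

and the second identity also holds with $\varphi$ in place of $r$.

Since $|\sigma_0|^2-2p:\sigma_0+b=Kd^2$, we have

$$Q(z^h)=\|\beta^h\|^2+2\int m^hp_0:\beta^h+K\int d^2(m^h)^2 .$$

The last term is $O(h)$. Because $\int\rho_h\vartheta_h\,dt=\frac12$, the middle term tends to $-\int_\Gamma\varphi\,a\cdot\theta\nu=-(T\varphi,\varphi a)$. This proves the first limit.

Next,

$$Q[z_k,z^h]=\int\langle\beta_k,\beta^h\rangle+\int m^hp_0:\beta_k+\int_G\mu_kF_h,$$

where

$$F_h=(A^{-1}\sigma-p):(m^h\sigma_0+\beta^h)+m^h(b-p:\sigma).$$

The function $F_h\in L^2(G)$ is continuous near $\Gamma$. On $\Gamma$ it equals $-(a\odot\nu):Ae(w_h)$, which tends to zero uniformly. By (3.8), the third term vanishes in the iterated limit.

The first term tends to $\int\langle\beta,\theta\rangle$. This equals $\int\langle\theta[r],\theta\rangle$ by (3.9) and (2.4).

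For the second term, test (3.9) with a smooth field that equals $(1-\vartheta_h)\varphi a$ in $\Omega^\star$. This gives

$$\int m^h(a\odot\nu):\beta\to(Tr,\varphi a).$$

Since $\|d\,m^h\|_{L^2}\to0$, it follows from (3.11) that the second term tends to $\int_\Gamma r\varphi\,\sigma:e(a)$. This proves (3.10).

(iv) *Conclusion.* Lemma 3.2, applied to $z_k-z^h$, gives

$$Q(z_k)\ge2Q[z_k,z^h]-Q(z^h)-C\|\mu_k-m^h\|_{H^{-1}}^2 .$$

Letting first $k\to\infty$ and then $h\to0$, we obtain

$$\liminf_kQ(z_k)\ge2\mathcal B(r,\varphi)-\mathcal B(\varphi,\varphi)-C\|r-\varphi\|_{L^2(\Gamma)}^2 .$$

Now let $\varphi\to r$ in $X$. This yields $\liminf Q(z_k)\ge\mathcal B(r,r)$. With (3.5)–(3.7) we arrive at

$$0\ge\mathcal B(r,r)+\max\Big\{c,\ \int_\Gamma\gamma r^2\Big\}.$$

By (2.5) and (3.4), $\mathcal B(r,r)+\int_\Gamma\gamma r^2=\frac12\nabla^2J(\Omega^\star)[r,r]$. Condition (A2) extends to $X$ by density and forces $r=0$. But then $0\ge c$, a contradiction. ∎

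*Remark* 3.4. If only competitors with $|\Omega|=|\Omega^\star|$ are allowed, then (3.8) gives $\int_\Gamma r=0$. In that case (A2) is needed only for functions of mean zero.

### 3.4. Necessary conditions

For a positive $\ell\in C(\overline G)$ put $J_\ell(\Omega,\tau)=\|\tau\|^2+\int_{\Omega\cap G}\ell$.

**LEMMA 3.5.** *Let $\Omega^\star$ be a local minimizer of $J_\ell$. Then $M(\sigma)^2\ge\ell$ in $\Omega^\star\cap G$. Moreover, there is $U\in H^1(H)^n$ with $U=u$ on $\Gamma$ and $M^\circ(e(U))^2\le\ell$ almost everywhere.*

*Proof.* If $M(\sigma)^2<\ell$ at some point, then Lemma 2.2, applied in a small ball around it, decreases $J_\ell$. This proves the first assertion.

Let $\eta$ be self-equilibrated and $s>0$. Apply Lemma 2.2 to $(D,\chi_{\Omega^\star}\sigma+s\eta)$ with $O=H$ and $\varepsilon=s^2$. Since $F(x,\tau)\le|\tau|^2+2\sqrt\ell\,M(\tau)$, the new design has volume $O(s)$ in $H$. Local minimality gives, as $s\to0$,

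$$\int_{\Omega^\star}\eta:e(u)+\int_H\sqrt\ell\,M(\eta)\ge0 . \tag{3.12}$$

Let $\mathcal K\subset L^2(D;\mathbb S)$ consist of the fields $E$ with $E=e(u)$ in $\Omega^\star$ and $M^\circ(E)\le\sqrt\ell$ in $H$. This set is convex and weakly compact. The left side of (3.12) is $\max_{E\in\mathcal K}\int_D\eta:E$.

By Korn's inequality $e(V)$ is closed, and its annihilator consists of the self-equilibrated fields. Thus (3.12) says that $\mathcal K$ and $e(V)$ cannot be strictly separated. Hence $e(U)\in\mathcal K$ for some $U\in V$. After subtracting a rigid motion, $U=u$ in the connected set $\Omega^\star$. ∎

With $\ell=1$, the lemma shows that the nonstrict forms of (A3) and (A4), with $U\in H^1$, hold at every local minimizer of $J$.

*Proof of Theorem* 3.1(b). Inserting $\Omega_{sr}$ into (2.1) and letting $s\to0$ gives (A1) and (A2). After decreasing $\kappa$, the function $\ell=1-\kappa d$ is positive. Inequality (2.1) then states that $\Omega^\star$ is a local minimizer of $J_\ell$. Lemma 3.5 gives the remaining assertions. ∎

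### 3.5. Smoothing the extension

If $n=2$, then (A1) implies that $\sigma$ has rank one on $\Gamma$. Therefore Theorem 3.1(c) follows from parts (a) and (b) and the next lemma. Plain mollification does not suffice here, because the margin in (A4) vanishes at $\Gamma$.

**LEMMA 3.6.** *Assume* (A1), *and let $\sigma$ have rank $n-1$ on $\Gamma$. If* (A4) *holds almost everywhere with some $U\in H^1(H)^n$, then it holds with a smooth $U$.*

*Proof.* Put $\varrho=|\zeta-\sigma|^2+d$. We call a field $w$ *strict* if $w=0$ on $\Gamma$ and, for some $\kappa\in(0,1)$,

$$2\zeta:e(w)\le R(x,\zeta):=(1-\kappa)|\zeta-\sigma|^2+1-|\sigma|^2-\kappa d \tag{3.13}$$

for almost every $x\in H$ and all $\zeta\in\Lambda$. This is (3.1) for $U=u+w$. So a strict field $w$ exists, and we need a smooth one. An additional error $\varepsilon\varrho$ in (3.13) with $\varepsilon<\kappa$ only decreases $\kappa$.

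By (3.13) and (2.6), $e(w)$ is bounded. Extend $w$ by zero to $\Omega^\star$. Korn's inequality in $L^s$ shows that $w$ is continuous on $\overline D$. Integrating $e(w)$ along segments with directions close to $-\nu$ gives $|w|\le Cd$.

Near $\Gamma$, decompose $\zeta$ into a tangential block $\zeta_{TT}$, a mixed part $\zeta_{T\nu}$, and a normal entry $\zeta_{\nu\nu}$. By the rank assumption, a matrix $\zeta$ close to $\sigma_0$ belongs to $\Lambda$ if and only if

$$\zeta_{\nu\nu}=\zeta_{T\nu}\cdot\zeta_{TT}^{-1}\zeta_{T\nu}. \tag{3.14}$$

It follows that

$$|\zeta\nu|\le C\sqrt\varrho,\qquad |\zeta_{\nu\nu}|\le C\varrho\qquad\text{for all }\zeta\in\Lambda. \tag{3.15}$$

(i) *Tangential averages are small.* For small $\delta>0$, call a field $Y$ on $\Gamma$ a $\delta$-*bump* if it is supported in a ball of radius $C\delta$ and $|Y|+\delta|\nabla_\Gamma Y|\le C$. We claim that every tangential $\delta$-bump satisfies

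$$\Big|\delta^{1-n}\int_\Gamma Y(y)\cdot w(y,t)\,dy\Big|\le Ct^{3/2}\delta^{-1/2},\qquad 0<t\le\delta. \tag{3.16}$$

For $|s|\le1$, insert into (3.13) the matrix $\zeta\in\Lambda$ with $\zeta_{TT}=(\sigma_0)_{TT}$ and $\zeta_{T\nu}=sY$. On $\Gamma\times(0,t)$ this gives

$$\sigma_0:e(w)+2sY\cdot e(w)\nu\le C(s^2+t).$$

Multiply by a nonnegative scalar $\delta$-bump equal to one on $\operatorname{supp}Y$, and integrate over $\Gamma\times(0,t)$. The expressions $\sigma_0:e(w)$ and $2Y\cdot e(w)\nu-\partial_\nu(Y\cdot w)$ contain only tangential derivatives of $w$. Integrating them by parts and using $|w|\le Ct$, we get

$$s\,\delta^{1-n}\int_\Gamma Y\cdot w(y,t)\,dy\le C(ts^2+t^2/\delta).$$

The choices $s=\pm\sqrt{t/\delta}$ prove (3.16).

(ii) *Tangential smoothing.* We average pullbacks, as in de Rham's regularization. Let $\psi(t)$ be a cutoff supported in the collar and equal to one near zero. For $z\in\mathbb R^n$ with $|z|<\delta$, the map

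$$\Phi_z(y,t)=\big(\pi(y+\psi(t)z),\,t\big),$$

extended by the identity, is a diffeomorphism that preserves $d$. With a standard mollifier $\phi_\delta$, put

$$w_z=(\nabla\Phi_z)^T\,w\circ\Phi_z,\qquad \bar w=\int w_z\,\phi_\delta(z)\,dz .$$

Write $\zeta_z=\nabla\Phi_z\,\zeta\,\nabla\Phi_z^T$, which belongs to $\Lambda$ if $\zeta$ does. The chain rule and $|w||\zeta|\le C\varrho$ give

$$\zeta:e(w_z)(x)=\zeta_z:e(w)(\Phi_zx)+O(\delta\varrho). \tag{3.17}$$

Suppose first that $\varrho\ge\delta^{3/2}$. By (A1), the values of $|\sigma|^2$ at $x$ and $\Phi_zx$ differ by $O(\delta d)$. Hence

$$R(\Phi_zx,\zeta_z)-R(x,\zeta)=O(\delta\sqrt\varrho+\delta\varrho+\delta^2)=O(\delta^{1/4}\varrho).$$

Together with (3.13) and (3.17), this gives

$$2\zeta:e(\bar w)\le R(x,\zeta)+C\delta^{1/4}\varrho. \tag{3.18}$$

Now let $\varrho<\delta^{3/2}$, so that $t=d(x)<\delta^{3/2}$. Here $\psi=1$, and $\nabla\Phi_z$ respects the splitting into tangential and normal directions. The matrix

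$$\Xi_z=\sigma_0(\Phi_zx)-(\sigma_0(x))_z$$

is tangential at $\Phi_zx$, smooth in $z$, and of size $O(\delta)$. By (3.14) and (3.15), changing the normal entry of $\zeta_z+\Xi_z$ by $O(\delta\varrho)$ produces a matrix $\hat\zeta\in\Lambda$. It satisfies

$$\hat\zeta-\sigma(\Phi_zx)=\zeta-\sigma(x)+O(\delta\sqrt\varrho).$$

Applying (3.13) to $\hat\zeta$ at $\Phi_zx$, we obtain

$$2\zeta:e(w_z)(x)\le R(x,\zeta)+C\delta\varrho-2\,\Xi_z:e(w)(\Phi_zx).$$

To average the last term, write $y+z$ in normal coordinates $(y',t')$ and integrate out $t'$. The average takes the form

$$\delta^{1-n}\int_\Gamma k(y'):e(w)(y',t)\,dy',$$

where $k$ is tangential, supported in a ball of radius $C\delta$, and $|\nabla_\Gamma^jk|\le C\delta^{1-j}$ for $j\le2$. After an integration by parts, $w$ is paired with a tangential $\delta$-bump plus a normal field of size $O(\delta)$. By (3.16), the average is bounded by

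$$C(t^{3/2}\delta^{-1/2}+\delta t)\le C\delta^{1/4}\varrho .$$

Thus (3.18) holds in both cases.

Fix $\delta$ so small that $\bar w$ is strict, and let $\kappa$ and $R$ now refer to $\bar w$. For small $t$, the field $\bar w(\cdot,t)$ is obtained from $w(\cdot,t)$ by a smooth integral kernel that respects the tangential and normal parts. Hence $|w|\le Cd$ and (3.16) give

$$\|\bar w(\cdot,t)\|_{C^j(\Gamma)}\le C_jt\ \text{ for all }j,\qquad |\bar w-(\bar w\cdot\nu)\nu|\le Ct^{3/2}. \tag{3.19}$$

(iii) *A smooth field near $\Gamma$.* By (3.19), there are $t_j\to0$ such that $\bar w(\cdot,t_j)/t_j$ converges in $C^\infty(\Gamma)$ to a normal field $a$. Extend $a$ constantly along normals. On $\Gamma$ we have

$$2a\cdot\zeta\nu\le(1-\kappa)|\zeta-\sigma|^2\quad(\zeta\in\Lambda),\qquad 2\sigma:e(a)\le-\partial_\nu|\sigma|^2-\kappa .$$

The first inequality follows by averaging (3.13) over $0<t<t_j$, since $e(\bar w)=\partial_\nu\bar w\odot\nu+O(t)$. For the second, take $\zeta=\sigma_0$ in (3.13). Both sides are then continuous, so we may evaluate at $t_j$ and divide by $t_j$.

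Consequently, the field $w_0=d\,a$ satisfies

$$2\zeta:e(w_0)=2a\cdot\zeta\nu+2d\,\zeta:e(a)\le R+C\big(d|\zeta-\sigma|+d^2\big)\le R+C\sqrt d\,\varrho .$$

(iv) *Gluing.* For small $\varepsilon>0$, choose a smooth logarithmic cutoff $0\le\psi_\varepsilon\le1$ which vanishes near zero, equals one for $t\ge\varepsilon$, and satisfies $|t\psi_\varepsilon'|\le\varepsilon$. Put

$$\tilde w=(1-\psi_\varepsilon(d))\,w_0+\psi_\varepsilon(d)\,\bar w .$$

By (3.15) and (3.19), the term containing the derivative of the cutoff satisfies

$$|\psi_\varepsilon'(d)\,(\bar w-w_0)\cdot\zeta\nu|\le C\frac\varepsilon d\big(d^{3/2}\sqrt\varrho+d\varrho\big)\le C\varepsilon\varrho .$$

Thus $\tilde w$ is strict for small $\varepsilon$. It is smooth near $\Gamma$ and continuous on $\overline H$.

Away from $\Gamma$ we have $\varrho\ge c(1+|\zeta|^2)$. There we mollify $\tilde w$ locally, with kernels shifted into $D$ near $\partial D$, and combine the results by a partition of unity. By uniform continuity of $\tilde w$ and $\sigma$, the error in (3.13) is $o(1)(1+|\zeta|^2)$. This yields a smooth strict field. ∎

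## 4. Convergence of approximate solutions

We measure the errors in the stress and in the shape together by

$$\mathcal D(\Omega,\tau)^2=\int_\Omega|\tau-\sigma|^2+\int_{\Omega\triangle\Omega^\star}|d| .$$

Let $\Upsilon_N$ be any nonempty family of admissible pairs with $|\Omega\triangle\Omega^\star|<\delta_0$. The shapes may be described by splines, polyhedra, level sets, or voxels. The stresses may be exact or come from an equilibrium method. A *Ritz solution with tolerance* $\varepsilon_N\ge0$ is a pair $(\Omega_N,\tau_N)\in\Upsilon_N$ with

$$J(\Omega_N,\tau_N)\le\inf_{\Upsilon_N}J+\varepsilon_N^2 .$$

**THEOREM 4.1.** *Let the regular design $\Omega^\star$ satisfy* (A1)–(A4), *and let $\delta_0$ be as in* (2.1). *Then*

$$|\Omega_N\triangle\Omega^\star|+\mathcal D(\Omega_N,\tau_N)\le C\Big(\inf_{\Upsilon_N}\mathcal D+\varepsilon_N\Big),$$

*with $C$ independent of the trial family.*

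*Proof.* Identity (2.3) and (A1) give $J-J(\Omega^\star)\le C\mathcal D^2$ and

$$\mathcal D^2\le J-J(\Omega^\star)+C\int_{\Omega\triangle\Omega^\star}|d| .$$

By Theorem 3.1(a), we thus have $J-J(\Omega^\star)\sim\mathcal D^2$ on $\Upsilon_N$. The assertion follows from the definition of a Ritz solution and from (2.2). ∎

Unlike in [11], no inverse estimate is needed. The next lemma relates $\mathcal D$ to the energy norm of the Hessian.

**LEMMA 4.2.** *If $\|r\|_{C^{0,1}(\Gamma)}$ is sufficiently small and $\tau_r$ is the exact stress of $\Omega_r$, then $\mathcal D(\Omega_r,\tau_r)\sim\|r\|_X$.*

*Proof.* Clearly $\int_{\Omega_r\triangle\Omega^\star}|d|\sim\|r\|_{L^2}^2$. The field $\tau_r-\sigma$ belongs to $Ae(V)|_{\Omega_r}$ and satisfies

$$\int_{\Omega_r}(\tau_r-\sigma):e(v)=-\int_Gm\,\sigma:e(v)\qquad\text{for all }v\in V.$$

The domains $\Omega_r$ are images of $\Omega^\star$ under maps close to the identity in $C^{0,1}$. Their Korn, trace, and extension constants are therefore uniform. Hence $\|\tau_r-\sigma\|_{L^2(\Omega_r)}$ is comparable to the norm of the right side as a functional on $V$.

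On the free boundary of $\Omega_r$, with normal $\nu_r$, we have $\sigma\nu_r\,dS=(-\sigma(y)\nabla_\Gamma r+O(|r|))\,dy$. The divergence theorem gives

$$-\int_Gm\,\sigma:e(v)=\int_\Gamma\sigma\nabla_\Gamma r\cdot v(y,r(y))\,dy+O\big(\|r\|_{L^2}\|v\|_{H^1(D)}\big).$$

By the trace theorem, the norm of the first term is comparable to $\|\sigma\nabla_\Gamma r\|_{H^{-1/2}}$. Adding $\|r\|_{L^2}$ proves the equivalence. ∎

Suppose, for example, that $\Upsilon_N$ contains a design $\Omega_r$ with its exact stress, where $|r|\le Ch^{k+1}$ and $|\nabla_\Gamma r|\le Ch^k$. These are the errors of boundary interpolation of degree $k\ge1$ with mesh size $h$. Then $\|r\|_X\le C\|r\|_{H^{1/2}}\le Ch^{k+1/2}$, and for small $h$,

$$|\Omega_N\triangle\Omega^\star|+\mathcal D(\Omega_N,\tau_N)\le C(h^{k+1/2}+\varepsilon_N).$$

This holds whatever other shapes and topologies $\Upsilon_N$ contains.

## 5. Examples

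### 5.1. A pressure vessel

Let the material be isotropic, $D=\{\frac12<|x|<2\}$, $G=\{\frac34<|x|<2\}$, and $\Omega^\star=D\cap\{|x|<1\}$. Apply a uniform pressure on the inner sphere. The Lamé solution $u=c_1x+c_2x/|x|^n$ is defined on all of $D$ and gives

$$|\sigma|^2=c_3+c_4|x|^{-2n},\qquad c_4>0.$$

Choose the pressure so that (A1) holds. Since $|\sigma|$ has a negative radial derivative, (A2)–(A4) hold with $U=u$, in every dimension. In this example optimality can also be read off from (2.3), where both terms are nonnegative.

### 5.2. A threshold missed by the classical conditions

Let $n=2$ and $A=I$. Use polar coordinates $(\rho,\phi)$, and put $d=\rho-1$. For small $h>0$ take

$$D=\{|d|<h\},\qquad \Omega^\star=\{-h<d<0\},\qquad G=\{-h/2<d<h\}.$$

Given $\lambda\in\mathbb R$, consider the Airy function

$$\frac{\rho^2}4-\frac{\log\rho}2+\frac\lambda{48}\,\frac{(\rho^2-1)^3}{\rho^2}\cos2\phi .$$

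It is biharmonic and has a single-valued displacement $u$. Its stress satisfies

$$\sigma_{\phi\phi}=1+(\lambda\cos2\phi-1)d+O(d^2),\qquad \sigma_{\rho\rho}=d+O(d^2),\qquad \sigma_{\rho\phi}=O(d^2). \tag{5.1}$$

Let $g$ be its traction on $\Sigma=\{d=-h\}$, and let $\Sigma_0=\emptyset$.

**PROPOSITION 5.1.** *Fix $\lambda$, and let $h$ be sufficiently small. Then $\Omega^\star$ is stationary, its shape Hessian is $H^{1/2}$-coercive, and its topological derivative for circular holes is uniformly positive. It is a stable minimizer if $|\lambda|<2$, and it is not a local minimizer if $|\lambda|>2$.*

*Proof.* Condition (A1) follows from (5.1).

For smooth $r$ with mean $\bar r$, choose a periodic $\psi$ with $\psi'=r-\bar r$, and put $v=\bar r\,x+\psi(\phi)x^\perp$. Then $e(v)=\bar rI+(r-\bar r)e_\phi\otimes e_\phi$. Testing (2.4) with $v$ gives

$$\|r\|_{L^2}^2\le C\sqrt h\,\|\theta[r]\|\,\|r\|_{L^2}.$$

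For small $h$, the form (2.5) therefore dominates a multiple of $\|\theta[r]\|^2+\|r\|_{L^2}^2\sim\|r\|_{H^{1/2}}^2$.

Removing a disc of radius $\varepsilon$ changes $J$ by

$$\pi\varepsilon^2\big(4\sigma:\sigma-(\operatorname{tr}\sigma)^2-1\big)+o(\varepsilon^2);$$

see [13, 22]. By (5.1), the bracket equals $2+O(h)$.

In the solid, (5.1) gives

$$M(\sigma)=1+(2-\lambda\cos2\phi)|d|+O(d^2).$$

If $|\lambda|>2$, then $M(\sigma)<1$ somewhere in $\Omega^\star\cap G$, and Lemma 3.5 excludes local minimality.

If $|\lambda|<2$, then (A3) holds. Choose $\alpha\in(0,1)$ with $1+\alpha>|\lambda|$, and set $U=u-\alpha d\,\nu$. In the void,

$$M^\circ(e(U))=1-(1+\alpha-\lambda\cos2\phi)d+O(d^2).$$

Thus (A4) holds, and Theorem 3.1 applies. ∎

For $1<|\lambda|<2$ we have $|\sigma|<1$ in parts of $\Omega^\star\cap G$. In this range the design is a stable minimizer, although the second term in (2.3) has no sign.

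## 6. Concluding remarks

For regular designs, we have reduced quadratic growth of compliance plus volume under arbitrary changes of shape and topology to four conditions on the design itself. They are sufficient in every dimension. They are necessary in the plane and whenever the boundary stress has rank $n-1$. Without this rank assumption, the only gap is the smoothness of the extension in (A4).

The constants in (2.1) come from a compactness argument and are not explicit. We have not treated free boundaries that meet the fixed boundary, or objectives other than the compliance. Displacement finite elements, whose stresses are not statically admissible, would require an additional consistency analysis.

## REFERENCES

[1] E. Acerbi, N. Fusco, and M. Morini, *Minimality via second variation for a nonlocal isoperimetric problem*, Comm. Math. Phys., 322 (2013), pp. 515–557.

[2] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, New York, 2002.

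[3] G. Allaire and R. V. Kohn, *Optimal design for minimum weight and compliance in plane stress using extremal microstructures*, Eur. J. Mech. A Solids, 12 (1993), pp. 839–878.

[4] D. Andreakis, F. Iurlano, and F. Rindler, *Shape optimization of light structures with general Hooke's laws*, arXiv:2609.08732, 2026.

[5] J.-F. Babadjian, F. Iurlano, and F. Rindler, *Shape optimization of light structures and the vanishing mass conjecture*, Duke Math. J., 172 (2023), pp. 43–103.

[6] L. Brasco, G. De Philippis, and B. Velichkov, *Faber–Krahn inequalities in sharp quantitative form*, Duke Math. J., 164 (2015), pp. 1777–1831.

[7] J. Campos Cordero and K. Koumatos, *Necessary and sufficient conditions for the strong local minimality of $C^1$ extremals on a class of non-smooth domains*, arXiv:1603.07626, 2016.

[8] G. M. Capriani, V. Julin, and G. Pisante, *A quantitative second order minimality criterion for cavities in elastic bodies*, SIAM J. Math. Anal., 45 (2013), pp. 1952–1991.

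[9] M. Dambrine and J. Lamboley, *Stability in shape optimization with second variation*, J. Differential Equations, 267 (2019), pp. 3009–3045.

[10] M. Dambrine and M. Pierre, *About stability of equilibrium shapes*, M2AN Math. Model. Numer. Anal., 34 (2000), pp. 811–834.

[11] K. Eppler, H. Harbrecht, and R. Schneider, *On convergence in elliptic shape optimization*, SIAM J. Control Optim., 46 (2007), pp. 61–83.

[12] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Natl. Acad. Sci. USA, 75 (1978), pp. 4673–4674.

[13] S. Garreau, Ph. Guillaume, and M. Masmoudi, *The topological asymptotic for PDE systems: The elasticity case*, SIAM J. Control Optim., 39 (2001), pp. 1756–1778.

[14] Y. Grabovsky and R. V. Kohn, *Microstructures minimizing the energy of a two phase elastic composite in two space dimensions. I: The confocal ellipse construction*, J. Mech. Phys. Solids, 43 (1995), pp. 933–947.

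[15] Y. Grabovsky and T. Mengesha, *Sufficient conditions for strong local minima: The case of $C^1$ extremals*, Trans. Amer. Math. Soc., 361 (2009), pp. 1495–1541.

[16] Y. Grabovsky and L. Truskinovsky, *Normality condition in elasticity*, J. Nonlinear Sci., 24 (2014), pp. 1125–1146.

[17] Z. Hashin and S. Shtrikman, *A variational approach to the theory of the elastic behaviour of multiphase materials*, J. Mech. Phys. Solids, 11 (1963), pp. 127–140.

[18] S. Hensel and T. Laux, *The quantitative isoperimetric inequality: A calibration argument*, arXiv:2606.17172, 2026.

[19] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin, 1985.

[20] R. V. Kohn and G. Strang, *Optimal design and relaxation of variational problems*, I–III, Comm. Pure Appl. Math., 39 (1986), pp. 113–137, 139–182, 353–377.

[21] A. G. M. Michell, *The limits of economy of material in frame-structures*, Philos. Mag., 8 (1904), pp. 589–597.

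[22] J. Sokołowski and A. Żochowski, *On the topological derivative in shape optimization*, SIAM J. Control Optim., 37 (1999), pp. 1251–1272.

[23] J. Sokołowski and A. Żochowski, *Optimality conditions for simultaneous topology and shape optimization*, SIAM J. Control Optim., 42 (2003), pp. 1198–1221.

[24] J. Sokołowski and J.-P. Zolésio, *Introduction to Shape Optimization*, Springer, Berlin, 1992.
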